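# Beyond Collusion Bounds: The Communication Cost of Interactive Covariance Estimation with Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinates of i.i.d. samples of a $d$-dimensional sub-Gaussian vector are divided equally among $K$ agents. A server must estimate the covariance matrix, whose eigenvalues lie in $[1,\kappa]$, to small relative error $\varepsilon$ in operator norm. We allow any number of samples, shared randomness and unrestricted interaction. With $M=\min\{K,\log\kappa\}$, we prove that the optimal total communication is $d^2M/\varepsilon^2+d^2\log\kappa$ bits, up to a factor $2^{O(\sqrt{\log M})}$. The answer is sharp up to constants when $K$ is bounded or $\log\kappa$ is polylogarithmic in $K$. It follows that lower bounds obtained by merging the agents into two coalitions can be loose by a factor $K^{1-o(1)}$. As an application, for $\kappa=2^d$, learning a centered Gaussian to small total variation distance $\varepsilon$ takes $\Theta(d^3/\varepsilon^2)$ bits with two agents and $d^{4\pm o(1)}/\varepsilon^2$ bits with one agent per coordinate.

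## 1. Introduction

Whitening, portfolio selection and Gaussian likelihoods all use the inverse of a covariance matrix $C$. They need an estimate that is accurate in every direction relative to the variance in that direction:

$$(1-\varepsilon)C\preceq \widehat C\preceq(1+\varepsilon)C. \tag{1}$$

If the data are in one place, the sample covariance achieves (1) from $O(d/\varepsilon^2)$ sub-Gaussian samples, whatever the condition number.

In the *feature-split* setting, each agent sees some coordinates of every sample. Rahmani et al. (2024) studied the communication needed by two agents under absolute error. For more agents, they proposed merging them into two coalitions and applying the two-agent bound (their Remark 4.3). We call any bound of this kind a *collusion bound*. Under absolute error, Rahmani et al. (2025) showed that such bounds are tight up to logarithms for non-interactive schemes. The total cost is $\widetilde\Theta(d^2/\varepsilon^2)$, regardless of the number of agents.

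Absolute error says little about small eigenvalues. In a network of strongly correlated sensors, these come from near-cancellations among readings held by different agents. Two questions follow. Does ill-conditioning remain expensive when the agents can interact and learn where the cancellations are? Can a problem with many agents be much harder than all of its two-party versions?

Both answers are yes, and we determine the cost up to a subpolynomial factor.

**Prior works:** Hadar et al. (2019) settled interactive estimation of a scalar correlation, and we use their strong data processing inequality. Rahmani et al. (2025) also treat two interacting agents. Tan & Han (2026) study sparse cross-covariances, and Chen & Zhang (2026) study regression with many feature-holding machines and well-conditioned designs. To our knowledge, the best lower bound previously available for (1) is the $\Omega(d^2/\varepsilon^2)$ inherited from well-conditioned two-party instances.

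Cut-set bounds are also a standard tool in distributed function computation (Ma & Ishwar, 2008; Xu & Raginsky, 2015). Ghadiri et al. (2024) study bit precision and conditioning when the samples, rather than the features, are split. Our achievable scheme uses the modulo-sum idea of Körner & Marton (1979) in its lattice form (Krithivasan & Pradhan, 2009; Ordentlich & Erez, 2017).

**Our contributions:** Assume an equal split and let $M=\min\{K,\log\kappa\}$.

- Every protocol achieving (1) for small $\varepsilon$ uses $\Omega\big(d^2M2^{-9\sqrt{\log M}}/\varepsilon^2+d^2\log\kappa\big)$ bits. This holds for Gaussian data, with any number of samples and rounds.
- Two rounds and $O(d/\varepsilon^2)$ samples achieve $O(d^2M\log M/\varepsilon^2+d^2\log\kappa)$ bits.
- For large $\kappa$ and small $\varepsilon$, there are budgets that suffice for every pair of coalitions but are too small, by a factor $K^{1-o(1)}$, for the agents themselves.
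- The lower bound rests on a new way of adding two-party bounds. We construct one Gaussian law in which many overlapping cuts each force communication at a different scale.

Sections 2 and 3 give the notation and the model, and Section 4 states the results. Section 5 collects tools. Sections 6 and 7 prove the lower and upper bounds, and Section 8 concludes.

## 2. Notations

We write $\log$ for the base-two logarithm and measure information in nats. The symbol $\|\cdot\|_{\mathsf{dist}}$ denotes the operator norm ($\mathsf{op}$) or the Frobenius norm ($\mathsf F$). We set

$$a=2\ \text{ for }\mathsf{op},\qquad a=3\ \text{ for }\mathsf F.$$

The pseudo-inverse of $F$ is $F^+$. For a set $T$ of coordinates, $P_T$ is the projection onto them. The letter $c$ denotes a positive universal constant that may change between occurrences.

## 3. Problem Formulation

Fix $\sigma\ge1$. Let $\mathcal P(\kappa)$ contain the laws of centered vectors $Z\in\mathbb R^d$ whose covariance satisfies $I\preceq C\preceq\kappa I$ and for which

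$$\mathbb E\,e^{\langle v,C^{-1/2}Z\rangle}\le e^{\sigma^2\|v\|^2/2}\quad\text{for all }v.$$

Constants in upper bounds may depend on $\sigma$. There are $K\ge2$ agents and $d=Kp$ coordinates. Each agent observes its own $p$ coordinates of $m$ i.i.d. samples.

In a *$B$-bit protocol*, the agents write at most $B$ bits in total on a common board. The board and the public coins determine who writes next. Each bit may also depend on the writer's data and private coins. The server computes a symmetric matrix $\widehat C$ from the public coins and the final transcript $\Pi$. Since everyone sees the board, feedback from the server is free.

The distortion is

$$\mathcal L_{\mathsf{dist}}(\widehat C,C)=\big\|C^{-1/2}\widehat CC^{-1/2}-I\big\|_{\mathsf{dist}}.$$

Let $\mathcal B_{\mathsf{dist}}$ be the least $B$ for which some $B$-bit protocol, with some finite $m$, has distortion at most $\varepsilon$ with probability at least $2/3$ under every law in $\mathcal P(\kappa)$. Throughout,

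$$\kappa\ge4,\qquad 0<\varepsilon\le 1/100,\qquad M=\min\{K,\log\kappa\}.$$

A kernel $P(\pi\mid x)$ *splits across $T$* if $P(\pi\mid x)=f_\pi(x_T)\,g_\pi(x_{T^c})$. Once the public coins are fixed, a protocol splits across the data of any set of agents. This is the usual rectangle property (see Bar-Yossef et al., 2004).

## 4. Main Results

### 4.1. The Lower Bound

**Theorem 4.1.** *In the setting of Section 3, even for Gaussian data,*

$$\mathcal B_{\mathsf{dist}}\ \ge\ c\left(\frac{d^a}{\varepsilon^2}\,M\,2^{-9\sqrt{\log M}}+d^2\log\kappa\right). \tag{2}$$

*Moreover, for each integer $r\ge1$ there is $c_r>0$ such that*

$$\mathcal B_{\mathsf{dist}}\ \ge\ c_r\,\frac{d^a\log\kappa}{\varepsilon^2}\qquad\text{whenever }\log\kappa\le(\log K)^r. \tag{3}$$

The proof has three steps.

**Cuts at different scales.** We construct a linear statistic $FZ$ and a direction of variation in the data that cancels in $FZ$. Restricted to one side of the $\ell$-th cut, this variation no longer cancels and is amplified by $2^\ell$. To reveal $FZ$, the transcript must therefore be sensitive to the variation at scale $2^{-\ell}$.

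**Adding the scales.** Sensitivities at $L$ different scales use different parts of the entropy of the transcript. Each bit of information about a noisy version of $FZ$ consequently costs $\Omega(L)$ bits of communication.

**Hiding an estimation problem.** We place a two-party correlation problem inside two copies of this statistic. Discrete Fourier analysis gives a construction in which $L=M^{1-o(1)}$ and the hidden problem has dimension $dM^{-o(1)}$.

*Remark 4.2.* The terms proportional to $\varepsilon^{-2}$ hold even if all agents are given in advance a matrix $C_0$ with $\mathcal L_{\mathsf{op}}(C,C_0)\le36\varepsilon$. The cost is thus incurred even when the ill-conditioned directions and their scales are known.

### 4.2. The Achievable Scheme

**Theorem 4.3.** *A protocol with at most two rounds and $O(d^{a-1}/\varepsilon^2)$ samples achieves*

$$\mathcal B_{\mathsf{dist}}=O\left(\frac{d^a}{\varepsilon^2}\min\{K\log K,\ \log\kappa\}+d^2\log\kappa\right).$$

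Since $\min\{K\log K,\log\kappa\}\le M\log M$, the two theorems give the following.

**Corollary 4.4 (Tightness).** *Up to a factor $2^{O(\sqrt{\log M})}$,*

$$\mathcal B_{\mathsf{dist}}=\frac{d^a}{\varepsilon^2}\min\{K,\log\kappa\}+d^2\log\kappa .$$

*The same formula holds up to constants if $K$ is bounded, or if $\log\kappa\le(\log K)^r$ for a fixed $r$.*

**Corollary 4.5 (Failure of collusion bounds).** *Consider the operator norm. Give each agent a budget of $c'pd(\varepsilon^{-2}+\log\kappa)$ bits, where $c'$ is a large constant. For every partition of the agents into two coalitions, the pooled budgets suffice for the resulting two-party problem. If $K\le\log\kappa\le\varepsilon^{-2}$, the total budget is nevertheless smaller than $\mathcal B_{\mathsf{op}}$ by a factor $K^{1-o(1)}$ as $K\to\infty$.*

The total variation distance between $\mathcal N(0,C)$ and $\mathcal N(0,\widehat C)$ lies between $1/100$ and $3/2$ times $\min\{1,\mathcal L_{\mathsf F}(\widehat C,C)\}$ (Devroye et al., 2018, Theorem 1.1). This gives a further consequence.

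**Corollary 4.6 (Learning a Gaussian).** *Suppose the data are centered Gaussian, and the server must output a centered Gaussian within total variation distance $\varepsilon\le10^{-4}$. The bounds of Corollary 4.4 hold with $a=3$. For $\kappa=2^d$, the cost is $\Theta(d^3/\varepsilon^2)$ when $K=2$ and $d^{4\pm o(1)}/\varepsilon^2$ when $K=d$.*

## 5. Preliminaries

### 5.1. Strong Data Processing for Interactive Protocols

**Lemma 5.1** (Hadar et al., 2019, Theorems 4 and 5, arXiv version). *Let $(X,Y)$ consist of finitely many i.i.d. pairs of standard normal variables with correlation $\rho$. Let $P^\rho_\Pi$ be the law of the transcript of a two-party interactive protocol with inputs $X,Y$ and private coins. Then*

$$D(P^\rho_\Pi\,\|\,P^0_\Pi)\le\rho^2I(X,Y;\Pi),$$

*where the mutual information is computed under correlation $\rho$.*

### 5.2. Two Gaussian Inequalities

Every law $\mu$ of a vector $x$ satisfies

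$$\|\mathbb E_\mu x\|^2\le2D(\mu\,\|\,\mathcal N(0,I)). \tag{4}$$

If $N\sim\mathcal N(0,\Theta)$ with $\Theta\preceq2I$, and $f$ is smooth, positive and bounded, the logarithmic Sobolev inequality (Gross, 1975) gives

$$\mathbb E[f(N)\ln f(N)]-\mathbb Ef(N)\ln\mathbb Ef(N)\le\mathbb E\frac{\|\nabla f(N)\|^2}{f(N)}. \tag{5}$$

### 5.3. Fisher Information at a Given Resolution

**Definition 5.2.** Let $X\sim\mathcal N(0,\Omega)$, and draw $\Pi$ from a kernel $P(\pi\mid X)$ with finitely many values. For $0\preceq\Gamma\preceq\Omega$, write $X=U+G$, where $U,G$ are independent centered Gaussians and $G$ has covariance $\Gamma$. Define

$$\psi(\Gamma)=H(\Pi\mid U),\qquad J_\Gamma(v)=\mathbb E\Big[\big(\mathbb E[\langle\Gamma^+v,G\rangle\mid\Pi,U]\big)^2\Big]\quad(v\in\operatorname{range}\Gamma).$$

For $\Delta=\sum_iv_iv_i^\top$ with all $v_i\in\operatorname{range}\Gamma$, put $J_\Gamma[\Delta]=\sum_iJ_\Gamma(v_i)$.

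Thus $J_\Gamma$ is the average Fisher information of $\Pi$ about a shift of the data, after blurring by $G$. It is a nonnegative quadratic form, so $J_\Gamma[\Delta]$ is linear and monotone in $\Delta$. Posterior-mean expressions of this kind are used under communication constraints by Barnes et al. (2020).

**Lemma 5.3.**

1. *If $\Gamma\preceq\Gamma'\preceq\Omega$, then $J_{\Gamma'}(v)\le J_\Gamma(v)$ for $v\in\operatorname{range}\Gamma$.*
2. *If the kernel splits across $T$ and $\Gamma$ is block diagonal with respect to $T,T^c$, then $J_\Gamma(v)=J_\Gamma(P_Tv)+J_\Gamma(P_{T^c}v)$.*
3. *For $0<\theta\le1$, we have $J_\Gamma[\Gamma]\le\frac2\theta\big(\psi(\Gamma)-\psi((1-\theta)\Gamma)\big)$.*

The proof is in Appendix A.

## 6. Proof of the Lower Bound

### 6.1. Proof of Theorem 4.1

The hard distributions are built from the following object.

**Definition 6.1.** An *$(n,k,L)$-ladder* consists of a real $k\times n$ matrix $F$, a real matrix $V$ with $n$ rows, and sets $T_0,\dots,T_{L-1}\subseteq[n]$ such that

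$$FV=0,\qquad (FP_{T_\ell}V)(FP_{T_\ell}V)^\top=4^\ell I_k\quad(0\le\ell<L), \tag{6}$$

and $\|F\|_{\mathsf{op}},\|F^+\|_{\mathsf{op}},\|V\|_{\mathsf{op}}\le8^L$.

By (6), $F$ has full row rank. To a ladder we associate

$$b=64^L,\qquad S=F^+(F^+)^\top,\qquad Q=I-F^+F,\qquad \Sigma=8S+8LbQ. \tag{7}$$

Here $Q$ projects onto $\ker F$, and $S$ acts on the orthogonal complement with eigenvalues in $[1/b,b]$. In particular, $\Sigma$ is nonsingular and $F\Sigma F^\top=8I$.

A direct sum of copies of a ladder, with the same cuts in every copy, is again a ladder of length $L$. Its matrix $\Sigma$ is the corresponding direct sum.

**Lemma 6.2 (Information through a ladder).** *Let $X=F^+N+G$, where $G\sim\mathcal N(0,\Sigma)$ and $N\sim\mathcal N(0,\Theta)$ are independent and $\Theta\preceq2I$. If $\Pi$ is drawn from $X$ by a kernel with finitely many values that splits across every $T_\ell$, then*

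$$I(N;\Pi)\le\frac{6H(\Pi)}{L}.$$

*Proof.* Use Definition 5.2 with $\Omega=\operatorname{Cov}X\succeq\Sigma$, and put $\Gamma_\ell=4^{-\ell}VV^\top$. Fix $\ell<L$, and write $P=P_{T_\ell}$ and $\bar P=I-P$.

*Step 1: matrix comparisons.* Decompose

$$2^{-\ell}PV=F^+Y+E,\qquad Y=2^{-\ell}FPV,\qquad E=2^{-\ell}QPV.$$

Then $YY^\top=I$ and $EE^\top\preceq bQ$. The inequality $(A\pm A')(A\pm A')^\top\preceq2AA^\top+2A'A'^\top$ gives

$$P\Gamma_\ell P\preceq2S+2bQ,\qquad S\preceq2P\Gamma_\ell P+2bQ. \tag{8}$$

Since $F\bar PV=-FPV$, the first inequality also holds for $\bar P$. The block-diagonal matrix $\Xi_\ell=2(P\Gamma_\ell P+\bar P\Gamma_\ell\bar P)$ therefore satisfies

$$\Gamma_\ell\preceq\Xi_\ell\preceq8S+8bQ\preceq\Sigma. \tag{9}$$

*Step 2: one cut.* By (9) and parts 1, 2 and 1 of Lemma 5.3, in that order,

$$J_{\Gamma_\ell}[\Gamma_\ell]\ \ge\ J_{\Xi_\ell}[\Gamma_\ell]\ \ge\ J_{\Xi_\ell}[P\Gamma_\ell P]\ \ge\ J_\Sigma[P\Gamma_\ell P].$$

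Part 3 with $\theta=1$ gives $8Lb\,J_\Sigma[Q]\le J_\Sigma[\Sigma]\le2H(\Pi)$. Combining these with the second inequality in (8),

$$J_\Sigma[S]\le2J_{\Gamma_\ell}[\Gamma_\ell]+\frac{H(\Pi)}{2L}. \tag{10}$$

*Step 3: all cuts.* Part 3 with $\theta=3/4$ gives

$$J_{\Gamma_\ell}[\Gamma_\ell]\le\tfrac83\big(\psi(\Gamma_\ell)-\psi(\Gamma_{\ell+1})\big).$$

The right side telescopes, and $0\le\psi\le H(\Pi)$. Summing (10) over $\ell$ yields

$$L\,J_\Sigma[S]\le\left(\tfrac{16}3+\tfrac12\right)H(\Pi)\le6H(\Pi). \tag{11}$$

*Step 4: mutual information.* Let $f_\pi(z)=\mathbb P(\Pi=\pi\mid N=z)$. Since $\Sigma$ is nonsingular, $f_\pi$ is either identically zero or smooth and positive. In the latter case, differentiating the Gaussian density gives

$$\nabla f_\pi(z)=f_\pi(z)\,\mathbb E\big[(F^+)^\top\Sigma^{-1}G\mid\Pi=\pi,N=z\big].$$

Apply (5) to $f_\pi$ and sum over $\pi$. The left sides sum to $I(N;\Pi)$. The right sides sum to $J_\Sigma[S]$, because $N$ and $U=F^+N$ determine each other. Now use (11). ∎

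The next lemma is a two-party lower bound in terms of information rather than bits.

**Lemma 6.3.** *Let $0<\rho<1$, and let $R$ be an unknown orthogonal $k\times k$ matrix. Alice and Bob respectively observe $m$ i.i.d. copies of jointly Gaussian standard normal vectors $N^A,N^B\in\mathbb R^k$, with $\mathbb E[N^A(N^B)^\top]=\rho R$. Let $N$ denote all their data. Suppose that a protocol satisfies the following for every $R$:*

- *With probability at least $2/3$, its output is within Frobenius distance $\rho\sqrt k/4$ of $\rho R$. The output is a function of the transcript and the public coins.*
- *$I(N;\Pi)\le I_0$ for every value of the public coins.*

*Then $I_0\ge ck^2/\rho^2$.*

The proof is in Appendix B.1. We now combine the two lemmas.

**Lemma 6.4.** *We always have $\mathcal B_{\mathsf{dist}}\ge cd^a/\varepsilon^2$. If an $(n,k,L)$-ladder exists with $2n\le K$ and $13L\le\log\kappa$, then*

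$$\mathcal B_{\mathsf{dist}}\ge c\,L\Big(\frac kn\Big)^a\frac{d^a}{\varepsilon^2}.$$

*Proof.* We first prove the second claim.

*The hard family.* Form $2n$ groups of $\lfloor K/(2n)\rfloor$ agents. Each group has $w\ge d/(4n)$ coordinates. Divide the groups into teams $A$ and $B$, with $n$ groups each. A team carries $w$ copies of the ladder, and its $i$-th group holds coordinate $i$ of every copy.

Write $F_*$ and $\Sigma_*$ for the $w$-fold direct sums, and put $k_*=wk\ge kd/(4n)$. Set

$$\rho=36\varepsilon\ \text{ for }\mathsf{op},\qquad \rho=36\varepsilon/\sqrt{k_*}\ \text{ for }\mathsf F.$$

Take $N^A,N^B\in\mathbb R^{k_*}$ as in Lemma 6.3. One sample consists of

$$Z^A=F_*^+N^A+G^A,\qquad Z^B=F_*^+N^B+G^B,$$

where $G^A,G^B\sim\mathcal N(0,\Sigma_*)$ are independent of each other and of $N^A,N^B$. Unused agents receive independent standard normal coordinates, which we treat as private coins.

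The eigenvalues of the resulting covariance $C_R$ lie in $[8/b,10Lb]$. The ratio of these endpoints is at most $2L\,2^{12L}\le2^{13L}\le\kappa$. After a fixed rescaling, which does not affect the distortion, the whole family lies in $\mathcal P(\kappa)$.

*A two-party protocol.* Consider a successful $B$-bit protocol. Alice can simulate team $A$ and the unused agents from her copies of $N^A$, drawing $G^A$ privately. Bob can simulate team $B$ in the same way.

Let $F_A$ and $F_B$ be the matrices that send a sample to $F_*Z^A$ and $F_*Z^B$. Then

$$F_AC_RF_A^\top=F_BC_RF_B^\top=9I,\qquad F_AC_RF_B^\top=\rho R.$$

Hence $\mathcal L_{\mathsf{dist}}(\widehat C,C_R)\le\varepsilon$ implies $\|F_A\widehat CF_B^\top-\rho R\|_{\mathsf{dist}}\le9\varepsilon$. For either norm, the Frobenius error is then at most $\rho\sqrt{k_*}/4$.

*Its information.* Fix $R$ and the public coins. The data of both teams, over all samples, have the form required by Lemma 6.2 for $2wm$ copies of the ladder. The covariance of $N$ is at most $(1+\rho)I\preceq2I$. Each cut consists of the data of a set of groups, so the protocol splits across it. Thus

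$$I(N;\Pi)\le 6B\ln2/L.$$

Lemma 6.3 gives $B\ge cLk_*^2/\rho^2$, which proves the second claim.

For the first claim, take two teams of $\lfloor K/2\rfloor$ agents, with $Z^A=N^A$ and $Z^B=N^B$. Now $k_*=p\lfloor K/2\rfloor\ge d/3$, and we choose $\rho$ by the same formulas. The condition number is $(1+\rho)/(1-\rho)<4$. Apply Lemma 6.3 with $I_0=B\ln2$. ∎

In both families, $C_R$ is within relative operator distance $\rho$ of the matrix $C_0$ obtained by setting $\rho=0$. This proves Remark 4.2.

It remains to construct ladders. The first has nearly as many cuts as coordinates.

**Lemma 6.5 (Fourier ladder).** *For integers $h\ge2$ and $s\ge1$, there is a ladder with*

$$n=2(2h)^{s+1},\qquad k=2h^s,\qquad L=h^s.$$

*Proof.* We work over $\mathbb C$ and then view each complex coordinate as two real ones. Put $q=2h$ and $\omega=e^{2\pi\mathrm i/q}$. Index the complex coordinates by $(x,y)\in\mathbb Z_q^s\times\mathbb Z_q$. Let

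$$\mathcal E=\{0,\dots,h-1\}^s,\qquad \mathcal F=\{0,\dots,q-1\}^s,\qquad \lambda(f)=\sum_{j=1}^sh^{j-1}f_j.$$

The function $\lambda$ is additive on $\mathbb Z^s$ and maps $\mathcal E$ bijectively onto $\{0,\dots,L-1\}$. For $e,g\in\mathcal E$ and $f\in\mathcal F$, define

$$F_{e,(x,y)}=2^{-\lambda(e)}\omega^{-\langle e,x\rangle-y},\qquad V_{(x,y),f}=q^{-s}2^{\lambda(f)}\omega^{\langle f,x\rangle},$$

$$T_{\lambda(g)}=\{(x,y):y=\langle g,x\rangle\bmod q\}.$$

Summing over $y$ shows that $FV=0$. On the other hand,

$$(FP_{T_{\lambda(g)}}V)_{e,f}=2^{\lambda(f)-\lambda(e)}\,q^{-s}\sum_x\omega^{\langle f-e-g,x\rangle}=2^{\lambda(g)}\,\mathbb 1\{f=e+g\}.$$

The last equality holds because $e+g\in\mathcal F$, so congruence modulo $q$ implies equality. The map $e\mapsto e+g$ is injective, which gives (6).

The rows of $F$ are orthogonal, with norms $2^{-\lambda(e)}q^{(s+1)/2}$. Hence $\|F\|_{\mathsf{op}}\le q^s\le L^2$ and $\|F^+\|_{\mathsf{op}}\le2^L$. The columns of $V$ are orthogonal, with norms at most $2^{\lambda(f)}$. Finally,

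$$\lambda(f)\le(2h-1)\frac{L-1}{h-1}\le3L.$$

All three norms are therefore at most $8^L$. ∎

The second ladder uses more coordinates but keeps $k/n$ constant.

**Lemma 6.6 (Hypercube ladder).** *For integers $u\ge2$ and $r\ge1$, there is a ladder with*

$$n=2^{r(u+1)},\qquad k=2^{ru},\qquad L=u^r.$$

*Proof.* Consider real functions on $\{0,1\}^u$, with the bits numbered $0,\dots,u-1$. Let $\tau_i$ flip bit $i$, and let $P_i$ project onto the points whose $i$-th bit is $1$. For $j=1,\dots,r$, put

$$\theta_j=2^{u^{j-1}},\qquad A_j=\sum_{i=0}^{u-1}\theta_j^{\,i}\tau_i,\qquad F_j=\begin{bmatrix}I&-A_j\end{bmatrix},\qquad V_j=\begin{bmatrix}A_j\\I\end{bmatrix}.$$

Then $F_jV_j=0$. Every flip other than $\tau_i$ commutes with $P_i$, so

$$F_j(P_i\oplus P_i)V_j=P_iA_j-A_jP_i=\theta_j^{\,i}(2P_i-I)\tau_i.$$

This is $\theta_j^{\,i}$ times an orthogonal matrix.

Take $F=\bigotimes_jF_j$ and $V=\bigotimes_jV_j$. For $\ell=\sum_ji_ju^{j-1}$ with $0\le i_j<u$, let $P_{T_\ell}=\bigotimes_j(P_{i_j}\oplus P_{i_j})$. These satisfy (6).

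We have $\|F_j^+\|_{\mathsf{op}}\le1$ and $\|F_j\|_{\mathsf{op}},\|V_j\|_{\mathsf{op}}\le\theta_j^{\,u}$. Since $\prod_j\theta_j^{\,u}\le4^L$, the norm conditions hold. ∎

The last ingredient is the cost of describing the answer.

**Lemma 6.7.** *If $\kappa\ge2^{10}$, then $\mathcal B_{\mathsf{dist}}\ge cd^2\log\kappa$.*

The proof is in Appendix B.2.

*Proof of Theorem 4.1.* It suffices to prove each term of (2) separately. The term $d^2\log\kappa$ follows from Lemma 6.7, or from the first claim of Lemma 6.4 if $\kappa<2^{10}$. That claim also gives the first term when $M<2^{12}$.

Suppose $M\ge2^{12}$. Let $s=\lfloor\sqrt{\log M}\rfloor$, and let $h$ be the largest integer with $4(2h)^{s+1}\le M$. Then

$$h\ge2,\qquad 2h\le2^{\sqrt{\log M}},\qquad M<4(4h)^{s+1}.$$

The Fourier ladder satisfies $13L\le2n\le M$, so Lemma 6.4 applies. Since $k/n=1/(2^{s+1}h)$ and $a\le3$,

$$L\Big(\frac kn\Big)^a\ge\frac{M}{4^{s+2}h}\cdot\frac1{8^{s+1}h^3}\ge\frac18\,M\,2^{-9\sqrt{\log M}}.$$

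This proves (2).

For (3), put $u=\lfloor(\log\kappa)^{1/r}/(13r)\rfloor$. If $u<2$, then $\log\kappa<(26r)^r$, and the first claim of Lemma 6.4 suffices. Otherwise, the hypercube ladder satisfies

$$13L\le\log\kappa,\qquad \log(2n)\le2ru\le\log K.$$

It has $k/n=2^{-r}$ and $L\ge(26r)^{-r}\log\kappa$. Lemma 6.4 gives (3). ∎

### 6.2. Comparison with the Collusion Argument

A collusion argument fixes a cut and allows each side to pool its data. The two sides can then communicate at the scale that suits this cut and discard the leading digits that cancel. Different cuts may be served by entirely different protocols.

Lemma 6.2 uses the fact that one transcript splits across all cuts at once. Its left side in (10) is the same for every cut, whereas its right side uses a different scale for each. These contributions add even though the cuts overlap.

Adding information across geometric scales recalls the augmented-indexing lower bounds for norm estimation (Kane et al., 2010). There the scale is hidden from the sender. Here every scale is public, and it is the choice of cut that selects one. The factor $2^{O(\sqrt{\log M})}$ comes from balancing the side length and dimension of a digit box, as in Behrend (1946).

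## 7. Statement of Achievable Scheme and Proof of Theorem 4.3

**Communicating a small sum.** The following standard combination of dithering and linear hashing transmits a sum at a cost independent of the sizes of its terms. Appendix C gives a proof.

**Lemma 7.1.** *Suppose $t$ agents hold $x_1,\dots,x_t\in\mathbb R^m$, and let $\tau\ge1$. There is a scheme in which each sends $O(m\log(2t\tau))$ bits and the server recovers $\sum_ix_i+\eta$ whenever $\|\sum_ix_i\|\le\tau\sqrt m$. The vector $\eta$ is independent of the data. Its entries are independent, centered and $1/2$-sub-Gaussian, with variance $1/12$.*

**Estimation with a preconditioner.** Suppose a public invertible matrix $W$ satisfies

$$\tfrac12I\preceq\Theta:=WCW^\top\preceq\lambda I,\qquad\lambda\ge1.$$

Let $0<\delta\le1$ be the target accuracy, and use $m=O(d/\delta^2)$ fresh samples. Row $j$ of $WZ$ is a sum of local terms from, say, $t_j$ agents. Apply Lemma 7.1 to this row across the samples, with $\tau=\sqrt{2\lambda}$ and fresh public coins. Each participating agent sends $O(m\log(2t_j\lambda))$ bits for the row.

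We use the following fact (Rahmani et al., 2024, Proposition C.2, with Markov's inequality). The empirical second-moment matrix of $O(d/\delta^2)$ copies of a centered $O(\sigma)$-sub-Gaussian vector is within operator distance $\delta$ of its mean with probability at least $0.95$.

Applied to $\Theta^{-1/2}WZ$, this shows that all $d$ norm conditions in Lemma 7.1 hold together with probability at least $0.95$. The server then obtains $Y^{(i)}=WZ^{(i)}+\eta^{(i)}$ and outputs

$$\widehat C=W^{-1}\left(\frac1m\sum_{i=1}^mY^{(i)}Y^{(i)\top}-\frac1{12}I\right)W^{-\top}.$$

The vectors $\Theta^{-1/2}(WZ^{(i)}+\eta^{(i)})$ are also $O(\sigma)$-sub-Gaussian. A second application of the fact shows that $\mathcal L_{\mathsf{op}}(\widehat C,C)\le\delta$ with overall probability at least $0.9$.

**Direct quantization.** Take $W=I$, $\lambda=\kappa$ and $t_j=1$. This achieves accuracy $\delta$ with $O(d^2\log\kappa/\delta^2)$ bits.

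**Coarse estimation followed by refinement.** First use direct quantization with accuracy $1/2$ to obtain $\widehat C_0$. This costs $O(d^2\log\kappa)$ bits. Everyone then computes the same $W$ with $W\widehat C_0W^\top=I$, taking $W=I$ if $\widehat C_0$ is not positive definite.

If the first round succeeds, then $\frac23I\preceq WCW^\top\preceq2I$. A second round with $\lambda=2$ and $t_j\le K$ achieves accuracy $\delta$ with $O(d^2K\log K/\delta^2)$ bits. Both rounds succeed with probability at least $0.8$.

Choose the cheaper scheme, with $\delta=\varepsilon$ for the operator norm and $\delta=\varepsilon/\sqrt d$ for the Frobenius norm. This proves Theorem 4.3. ∎

*Proof of Corollary 4.5.* Let the two coalitions hold $d_1\le d_2$ coordinates, and list the smaller coalition's coordinates first. In the two-round scheme, choose $W$ upper triangular by Cholesky factorization.

The smaller coalition takes part in only $d_1$ rows of each round. The larger takes part in at most $d\le2d_2$ rows, and every $t_j$ is at most $2$. Coalition $i$ therefore sends $O\big(d_id(\varepsilon^{-2}+\log\kappa)\big)$ bits, which is within its pooled budget.

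If $K\le\log\kappa\le\varepsilon^{-2}$, the total budget is $O(d^2/\varepsilon^2)$. Theorem 4.1 requires $K^{1-o(1)}d^2/\varepsilon^2$ bits. ∎

## 8. Conclusion

For equally split features, the interactive cost of relative-error covariance estimation is governed by $\min\{K,\log\kappa\}$. With a bounded number of agents, ill-conditioning adds only the cost of describing the matrix. With many agents it multiplies the statistical cost, by an amount that collusion bounds cannot detect.

A factor $2^{O(\sqrt{\log M})}$ remains between our general bounds, and we have not determined whether it can be removed. By Lemma 6.4, ladders with both $k$ and $L$ within polylogarithmic factors of $n$ would reduce it to a polylogarithmic factor.

## A. Proof of Lemma 5.3

**Part 1.** Write $X=U'+G''+G$ with independent centered Gaussian terms, where $G$ has covariance $\Gamma$ and $G'=G+G''$ has covariance $\Gamma'$. Since $\mathbb E[G\mid G']=\Gamma(\Gamma')^+G'$, and $\Pi$ depends only on $U'+G'$,

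$$\mathbb E[\langle(\Gamma')^+v,G'\rangle\mid\Pi,U']=\mathbb E[\langle\Gamma^+v,G\rangle\mid\Pi,U'].$$

By Jensen's inequality, also conditioning on $G''$ can only increase the second moment of the right side. The conditional law of $(G,\Pi)$ given $(U',G'')$ depends only on $U=U'+G''$. The increased second moment is therefore $J_\Gamma(v)$.

**Part 2.** The variables

$$\alpha=\langle\Gamma^+P_Tv,G\rangle,\qquad \beta=\langle\Gamma^+P_{T^c}v,G\rangle$$

are functions of the independent vectors $G_T$ and $G_{T^c}$. Because the kernel splits, these vectors remain independent given $(\Pi,U)$. Thus

$$\mathbb E\big[\mathbb E[\alpha\mid\Pi,U]\,\mathbb E[\beta\mid\Pi,U]\big]=\mathbb E[\alpha\beta]=0.$$

Expanding the square in $J_\Gamma(v)$ proves the claim.

**Part 3.** Work in the range of $\Gamma$. An eigendecomposition gives

$$J_\Gamma[\Gamma]=\mathbb E\big\|\mathbb E[\Gamma^{-1/2}G\mid\Pi,U]\big\|^2.$$

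Write $G=\xi+G'$ with independent centered Gaussian terms of covariances $\theta\Gamma$ and $(1-\theta)\Gamma$. Then $\mathbb E[\xi\mid\Pi,U]=\theta\,\mathbb E[G\mid\Pi,U]$. Apply (4) to the conditional law of the standard normal vector $(\theta\Gamma)^{-1/2}\xi$ given $(\Pi,U)$, and average:

$$\theta J_\Gamma[\Gamma]\le2I(\xi;\Pi\mid U)=2\big(H(\Pi\mid U)-H(\Pi\mid U,\xi)\big).$$

Finally, $H(\Pi\mid U,\xi)=H(\Pi\mid U+\xi)=\psi((1-\theta)\Gamma)$. ∎

## B. Materials for Completing the Proof of Theorem 4.1

### B.1. Proof of Lemma 6.3

For fixed $R$, replacing $N^B$ by $RN^B$ turns the inputs into i.i.d. pairs with correlation $\rho$. Lemma 5.1 gives $D(P^R_\Pi\|P^0_\Pi)\le\rho^2I_0$ for each value of the public coins. The reference law $P^0_\Pi$ does not depend on $R$.

Choose $R$ from Haar measure on the orthogonal group. Let $\widehat R$ be an orthogonal matrix nearest, in Frobenius norm, to the output divided by $\rho$. By the divergence bound and data processing,

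$$I(R;\widehat R)\le\rho^2I_0.$$

On success, $\|\widehat R-R\|_{\mathsf F}\le\sqrt k/2$. Hence the event $\operatorname{tr}(R^\top\widehat R)\ge7k/8$ has probability at least $2/3$.

We now bound its probability when $R$ and $\widehat R$ are independent. In that case $R^\top\widehat R$ is Haar distributed. The moment $\mathbb E(\operatorname{tr}R)^{2j}$ is the dimension of the invariant subspace of $(\mathbb R^k)^{\otimes2j}$. This subspace is spanned by the $(2j-1)!!$ pairings (Weyl, 1939). The odd moments vanish by symmetry, so $\mathbb Ee^{t\operatorname{tr}R}\le e^{t^2/2}$. The event therefore has probability at most $\min\{1/2,e^{-k^2/3}\}$.

Data processing for its indicator gives

$$I(R;\widehat R)\ge\max\Big\{D\big(\mathrm{Ber}(\tfrac23)\,\|\,\mathrm{Ber}(\tfrac12)\big),\ \tfrac29k^2-\ln2\Big\}\ge ck^2.\qquad∎$$

### B.2. Proof of Lemma 6.7

Put $k=\lfloor d/2\rfloor$ and $t=\kappa/16$. For a $k\times k$ matrix $A$ with $\|A\|_{\mathsf{op}}\le1$, let $C_A$ be the covariance of $(X,Y)$, where

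$$Y=AX+N,\qquad X\sim\mathcal N(0,tI),\qquad N\sim\mathcal N(0,I),$$

and $X,N$ are independent. If $d$ is odd, append an independent standard normal coordinate. The eigenvalues of $C_A$ lie in $[1/4,4t]$, so the family belongs to $\mathcal P(\kappa)$ after multiplying the covariances by $4$.

If one estimate has distortion at most $1/2$ for both $C_A$ and $C_{A'}$, then $C_{A'}\preceq3C_A$. Comparing the covariance of $Y-AX$ under the two laws gives

$$I+t(A'-A)(A'-A)^\top\preceq3I.$$

Thus $\|A-A'\|_{\mathsf{op}}\le\sqrt{2/t}$.

By volume comparison, the operator-norm unit ball contains at least $(t/2)^{k^2/2}\ge\kappa^{k^2/4}$ matrices at pairwise distances greater than $\sqrt{2/t}$. For fixed public coins, a protocol has at most $2^B$ outputs. Each is correct for at most one of these matrices. Averaging over the matrices gives $2^B\ge\frac23\kappa^{k^2/4}$, and the lemma follows. ∎

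## C. Proof of Lemma 7.1

Let $u_1,\dots,u_t$ be independent public vectors, uniform on $[-1/2,1/2)^m$. Agent $i$ rounds $\sqrt t\,x_i+u_i$ to the nearest integer vector $z_i$. Conditionally on the data, the errors

$$\eta_i=z_i-u_i-\sqrt t\,x_i$$

are independent and uniform on the centered unit cube. If the server knows $z=\sum_iz_i$, it can form

$$t^{-1/2}\Big(z-\sum_iu_i\Big)=\sum_ix_i+t^{-1/2}\sum_i\eta_i.$$

The noise has the stated properties. Under the norm condition, $\|z\|\le2t\tau\sqrt m$.

Let $\mathcal Z$ be the set of integer vectors of norm at most $4t\tau\sqrt m$. Volume comparison gives $\log|\mathcal Z|=O(m\log(2t\tau))$. Choose a prime $\mathsf p$ with $|\mathcal Z|<\mathsf p\le2|\mathcal Z|$.

The entries of vectors in $\mathcal Z$ have absolute value less than $\mathsf p$, so every nonzero vector of $\mathcal Z$ is nonzero modulo $\mathsf p$. A union bound over a uniform choice shows that some $w\in\mathbb Z_{\mathsf p}^m$ satisfies $\langle w,z'\rangle\not\equiv0\pmod{\mathsf p}$ for all nonzero $z'\in\mathcal Z$. Fix such a $w$.

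Agent $i$ sends $\langle w,z_i\rangle\bmod\mathsf p$. The sum of the messages is $\langle w,z\rangle\bmod\mathsf p$. It identifies $z$ among the integer vectors of norm at most $2t\tau\sqrt m$, because the difference of any two such vectors lies in $\mathcal Z$. ∎
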